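# A Sharp Threshold for Sparsifying the Gluing Penalty in Sheaf-Based Federated Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheaf-based federated representation learning couples $N$ agents through a gluing penalty, a sum of Procrustes residuals over a communication graph. We determine how faithfully a fixed sparse graph can reproduce the uniformly weighted, fully connected penalty, in the worst case over representations of unrestricted dimension. There is a sharp threshold at distortion $\kappa_\star=\frac32+\sqrt2\approx2.914$. Every larger distortion is attained with $O(N)$ edges, even for heterogeneous latent dimensions. Every smaller distortion requires $\Omega(N^2)$ edges, and $\Omega(N\min\{N,\log d\})$ edges when the latent dimension is at most $d$. The lower bound allows arbitrary nonnegative edge weights and uses centered, unit-norm, isotropic representations. The upper bound improves the factor $4$ obtainable from Euclidean embeddings, through a new inequality for the Bures distance.

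## 1 Introduction

Agents trained on different data and with different architectures learn latent spaces that cannot be compared directly. D'Acunto et al. (2026) relate such spaces through a learnable network sheaf. Neighbors exchange their representations of $K$ shared *pilots*, fit an isometry on each edge, and penalize the remaining mismatch.

Every edge costs an exchange of pilots and a singular value decomposition per round. The main experiments of that work use a fully connected graph. A four-agent ablation suggests that sparser graphs suffice, and adapting the graph is proposed as future work. This raises the question of how much of the fully connected objective a sparse graph can retain.

If all agents shared one coordinate system, $O(N/\varepsilon^2)$ edges would preserve the penalty within $1+\varepsilon$. Learning the maps changes the answer. A residual is then affected by whether the Gram matrices of two agents commute, and the edges of a sparse graph need not reveal whether the other pairs do.

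**Contributions.** We compare fixed graphs with the uniformly weighted complete graph, in the worst case over representations. Specifically, *(i)* in sufficiently high dimension, we construct for any sparse graph representations that force distortion $\kappa_\star-o(1)$; *(ii)* we prove that expanders with vanishing nontrivial normalized eigenvalues attain $\kappa_\star+o(1)$ on all representations; and *(iii)* we show that distortion $1+\varepsilon$ in dimension $d$ cannot be guaranteed with average degree $d^{a}\,\mathrm{poly}(1/\varepsilon)$ for any $a<1$.

## 2 Related Work

**Sparsification of graphs and sheaves.** Graph Laplacians have $(1+\varepsilon)$-sparsifiers with $O(N/\varepsilon^2)$ edges (Batson et al., 2012). Sparsifiers are also known for connection and sheaf Laplacians (Chung et al., 2014; Hansen and Ghrist, 2019). In those results the maps are given before the edges are selected. Here one graph must serve all representations, and the maps are refitted to each.

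**Procrustes geometry and nonlinear spectral gaps.** The Procrustes residual $\delta$ is the squared Bures distance between Gram matrices $\rho,\sigma$. It satisfies $\delta\le\|\sqrt\rho-\sqrt\sigma\|_F^2\le2\delta$ (Araki and Yamagami, 1981; Balan and Dock, 2022). Combined with expanders, this gives distortion $4+o(1)$, the best earlier bound that we know. No Euclidean embedding improves the factor $2$ (Blum-Smith et al., 2025), so a different argument is needed.

Our upper bound is a nonlinear spectral gap inequality in the sense of Mendel and Naor (2014), with an asymptotically optimal constant. Dimension-free Poincaré inequalities for Schatten norms are known (see Gao et al., 2026), and the interpolation step in Lemma 4.6 is standard.

**Anticommutation and codes.** Realizing a graph as the anticommutation pattern of involutions is classical (Gastineau-Hills, 1982). We compress this realization by hashing, as in a Bloom filter, and complement it with Jordan–Wigner strings. Section 5 borrows from Briët et al. (2017) the idea that locally decodable codes obstruct approximation by sampling.

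## 3 Framework and Problem Formulation

### 3.1 Agents and gluing penalty

A *configuration* assigns a pilot matrix $A_i\in\mathbb R^{d_i\times K}$ to each of $N\ge2$ agents. Let $\rho_i=A_i^\top A_i/K$, and let $\|\cdot\|_*$ be the nuclear norm. For $d_i\ge d_j$, the Procrustes solution gives

$$
\delta_{ij}:=\frac1K\min_{V^\top V=I}\|A_i-VA_j\|_F^2=\operatorname{tr}\rho_i+\operatorname{tr}\rho_j-2\|\sqrt{\rho_i}\sqrt{\rho_j}\|_* .\tag{1}
$$

A *topology* is a probability distribution $w$ on unordered pairs of distinct agents. Its average degree is $\Delta=2|\operatorname{supp}w|/N$, and its penalty is

$$
R_w=\sum_{i<j}w_{ij}\delta_{ij}.
$$

Up to a scalar, this is the gluing penalty of D'Acunto et al. (2026) after the map update. The uniform distribution $u$ represents the fully connected network.

### 3.2 Distortion of a topology

Taking suprema over configurations with $R_u>0$, define

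$$
\kappa_+(w)=\sup\frac{R_w}{R_u},\qquad\kappa_-(w)=\sup\frac{R_u}{R_w},\qquad\kappa(w)=\kappa_+(w)\,\kappa_-(w).
$$

The *distortion* $\kappa(w)$ is the least $\kappa$ such that some fixed multiple of $R_w$ always lies in $[R_u,\kappa R_u]$. It therefore allows for retuning the regularization coefficient.

We write $\kappa^d,\kappa^d_\pm$ when the suprema are restricted to

$$
A_i=[\,I,\ O_i,\ -I,\ -O_i\,]\in\mathbb R^{d\times4d},
$$

with each $O_i$ a signed permutation matrix. These pilots are centered, have unit norm, and have covariance $I/d$. For them,

$$
\delta_{ij}=2-\frac1d\|O_i+O_j\|_*.\tag{2}
$$

**Problem 1 (Sparse gluing).** Given $c\ge1$, how many edges does a topology need in order to satisfy $\kappa(w)\le c$?

Throughout,

$$
\gamma=2-\sqrt2,\qquad b=\gamma-\gamma^2=3\sqrt2-4,\qquad\kappa_\star=\gamma^{-2}=\tfrac32+\sqrt2 .
$$

## 4 The Sparsification Threshold

**Theorem 4.1 (Lower bound).** Let $d=2^n$ with $n\ge1$. Every topology of average degree $\Delta$ satisfies

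$$
\kappa(w)\ge\kappa^d(w)\ge\kappa_\star\left(1-56\sqrt{\frac{\Delta}{\min\{N,n\}}}\right).
$$

**Theorem 4.2 (Upper bound).** Let $w$ be uniform on the edges of a regular graph whose normalized adjacency matrix has norm $\lambda<1/81$ on mean-zero vectors. Put $\bar R=(1-1/N)R_u$. Every configuration satisfies

$$
(1-9\sqrt\lambda)\,\gamma\,\bar R\le R_w\le\frac{\bar R}{(1-9\sqrt\lambda)\,\gamma}.
$$

In particular, $\kappa(w)\le\kappa_\star(1-9\sqrt\lambda)^{-2}$.

For every even $\Delta\ge4$ and all sufficiently large $N$, there are $\Delta$-regular graphs with $\lambda\le3/\sqrt\Delta$ (Friedman, 2008). Using complete graphs for the remaining $N$, and taking $n=N$ in Theorem 4.1, we obtain the threshold.

**Corollary 4.3.** For fixed $c$, the answer to Problem 1 is $O(N)$ if $c>\kappa_\star$, and $\Theta(N^2)$ if $1\le c<\kappa_\star$.

### 4.1 Step 1: Planting a graph in the representations

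Given a graph $G$ and labels $\ell:[N]\to[M]$, call a pair $\{i,j\}$ *clean* if no vertex other than $j$ in the closed neighborhood of $i$ has label $\ell(j)$, and likewise with $i$ and $j$ exchanged. The following lemma is proved in App. A.

**Lemma 4.4.** Every topology has $\kappa^d_\pm(w)\ge1$. Suppose $\kappa^d(w)\le3$, let $M\ge1$ be an integer, and put $\eta=14\sqrt{\Delta/\min\{N,M\}}$. Then there are $G$ and $\ell$ such that the clean edges have $w$-mass at least $1-\eta$ and the clean non-edges have $u$-mass at least $1-\eta$.

*Proof of Theorem 4.1.* Take $M=n$. The claim is immediate if $\kappa^d(w)>3$ or $\eta\ge1/4$. Otherwise, apply Lemma 4.4.

For $x,z\in\mathbb F_2^n$, define $O(x,z)e_v=(-1)^{z\cdot v}e_{v+x}$ on the basis indexed by $v\in\mathbb F_2^n$. This is a symmetric involution when $z\cdot x=0$. Two such matrices $O,O'$ anticommute if $z\cdot x'+z'\cdot x=1$, and commute otherwise. By (2), there are three cases:

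- If they anticommute, then $(O+O')^2=2I$, so $\delta=\gamma$.
- If they commute and are distinct, then $OO'$ is a traceless symmetric involution, so $\delta=1$.
- If they are equal, then $\delta=0$.

Let $x_i$ be the $\ell(i)$-th unit vector of $\mathbb F_2^n$. Let $L_i$ be the set of labels of the neighbors $k>i$ of $i$ in $G$, with $\ell(i)$ removed. For $\theta\in\{0,1\}$, set

$$
z_i=\mathbf 1_{L_i}+\theta\,\mathbf 1_{\{1,\dots,\ell(i)-1\}},\qquad O_i=O(x_i,z_i).
$$

Then $z_i\cdot x_i=0$, and every clean pair satisfies

$$
z_i\cdot x_j+z_j\cdot x_i=\mathbf 1[\{i,j\}\in G]+\theta\pmod2 .
$$

For $\theta=0$, clean edges have residual $\gamma$ and clean non-edges have residual $1$. All residuals are at most $1$, so

$$
\frac{R_u}{R_w}\ge\frac{1-\eta}{(1-\eta)\gamma+\eta}=\frac{1-\eta}{\gamma(1+\eta/\sqrt2)}\ge\frac{1-2\eta}{\gamma}.
$$

For $\theta=1$, the same bound holds for $R_w/R_u$. The product is at least $\kappa_\star(1-4\eta)$. ∎

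### 4.2 Step 2: Expanders attain the threshold

For real positive semidefinite $\rho,\sigma$, let $\delta$ be the right side of (1). For $\tau>0$, the Cayley transform $U_\tau(\rho)=(\tau+\mathrm i\rho)(\tau-\mathrm i\rho)^{-1}$ is unitary. With $\|\cdot\|_p$ the Schatten norm, define

$$
h=\|\sqrt\rho-\sqrt\sigma\|_F^2,\qquad m_k=\frac1\pi\int_0^\infty\left\|\frac{U_\tau(\rho)-U_\tau(\sigma)}2\right\|_{2k}^{2k}d\tau .
$$

The main ingredient, proved in App. B, bounds $\delta$ from both sides by the same quadratic and quartic terms.

**Proposition 4.5.** For all $\rho,\sigma\succeq0$,

$$
\gamma\delta\le\gamma^2h+b\,m_1+2b\,m_2,\qquad\gamma^2h+b\,m_1+4b\,m_2\le\delta .
$$

The two expressions differ only by a factor $2$ on the quartic term. The next lemma, proved in App. A, shows that an expander loses essentially no more than this factor.

**Lemma 4.6.** In the setting of Theorem 4.2, let $\mathbb E$ and $\mathbb E'$ denote, in either order, the average over oriented edges and the average over all $N^2$ ordered pairs. For complex matrices $Z_1,\dots,Z_N$ of a common size,

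$$
\mathbb E'\|Z_i-Z_j\|_2^2\ge(1-9\sqrt\lambda)\,\mathbb E\|Z_i-Z_j\|_2^2,
$$

$$
2\,\mathbb E'\|Z_i-Z_j\|_4^4\ge(1-9\sqrt\lambda)\,\mathbb E\|Z_i-Z_j\|_4^4 .
$$

*Proof of Theorem 4.2.* Apply Lemma 4.6 to $Z_i=\sqrt{\rho_i}$. Apply it also to $Z_i=U_\tau(\rho_i)/2$ and integrate over $\tau$. Proposition 4.5 then gives

$$
\begin{aligned}
\mathbb E'\delta&\ge\mathbb E'[\gamma^2h+bm_1+4bm_2]\\
&\ge(1-9\sqrt\lambda)\,\mathbb E[\gamma^2h+bm_1+2bm_2]\ \ge\ (1-9\sqrt\lambda)\,\gamma\,\mathbb E\delta .
\end{aligned}
$$

The two averages of $\delta$ are $R_w$ and $\bar R$, in either order. ∎

**Discussion.** *Ranking)* As $\eta\to0$, the sparse penalty prefers the configuration $\theta=0$ by a factor approaching $1/\gamma\approx1.707$. The full penalty prefers $\theta=1$ by the same factor. *Heterogeneity)* Theorem 4.2 needs neither normalization nor equal dimensions, while Theorem 4.1 uses isotropic representations of equal dimension. Thus whitening does not lower the threshold, and heterogeneity does not raise it.

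## 5 High-Accuracy Approximation

When the distortion must be close to $1$, the necessary degree grows faster than $\log d$. The next result is proved in App. C.

**Theorem 5.1.** Let $q\ge2$ be a power of two, $n\ge1$, and $d=q^n$. If $\kappa^d(w)\le1+\frac1{4q^2}$, then

$$
\Delta\ge\frac1{14400}\min\left\{N,\binom{n+q-2}{q-1}\right\}.
$$

Take $N$ at least as large as the binomial coefficient, and put $\varepsilon=1/(4q^2)$. For fixed $q$, the bound is $\Omega((\log d)^{q-1})$. For fixed $n$, it is $\Omega(q^{n-1})$, whereas $d^a\varepsilon^{-C}=4^Cq^{an+2C}$. Given $a<1$ and $C$, choose $n>(2C+1)/(1-a)$ and let $q\to\infty$. This shows that average degree $O(d^a\varepsilon^{-C})$ is insufficient.

## 6 Limitations

The results concern worst-case penalty values. They make no prediction about test accuracy and do not conflict with the four-agent ablation of D'Acunto et al. (2026). The topology is fixed before the representations, so resampling edges in every round is not covered. The quadratic bound just below $\kappa_\star$ uses dimension exponential in $N$. We do not determine the optimal dependence on $d$, nor the number of edges needed at exactly $c=\kappa_\star$.

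## 7 Conclusions and Future Work

Over representations of unrestricted dimension, the number of edges needed to approximate the fully connected gluing penalty jumps from linear to quadratic at distortion $\frac32+\sqrt2$. It remains open whether that distortion can be approached with few edges for every weighted target graph.

## A Auxiliary Results on Graphs

*Proof of Lemma 4.4.* Choose $O_i=\pm I$ with independent uniform signs. Each residual has mean $1$, so $R_w$ and $R_u$ both have mean $1$. Hence $\kappa^d_\pm\ge1$.

Now suppose $\kappa^d\le3$. Then $\kappa^d_+\le3$. Also, the support of $w$ is connected, since otherwise some choice of signs gives $R_w=0<R_u$. Thus $\Delta\ge1$ and $r:=\sqrt{\Delta M}\ge1$.

Let $B$ be the set of vertices of degree greater than $r$, so that $|B|\le N\Delta/r$. Use random signs on $B$ and $O_i=I$ elsewhere. Taking expectations in $R_w\le3R_u$ gives

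$$
w(\text{pairs meeting }B)\le3\,u(\text{pairs meeting }B)\le6|B|/N\le6\sqrt{\Delta/M}.
$$

Let $G$ consist of the support edges that avoid $B$. Its degrees are at most $r$. Under independent uniform labels, each pair fails to be clean with probability at most $2(r+1)/M\le4\sqrt{\Delta/M}$. Some labeling therefore gives these pairs total $(w+u)$-mass at most $8\sqrt{\Delta/M}$. Finally, $u(G)\le\Delta/(N-1)\le2\sqrt{\Delta/N}$. Adding the losses proves both claims. ∎

*Proof of Lemma 4.6.* By the spectral assumption, the edge average of $\|Z_i-Z_j\|_2^2$ lies between $1-\lambda$ and $1+\lambda$ times its all-pairs average. This gives the first inequality.

For the second, replace $Z_i$ by $\begin{pmatrix}0&Z_i\\Z_i^*&0\end{pmatrix}$ and subtract the mean. We may thus assume that the $Z_i$ are Hermitian with mean zero. Put

$$
a=\frac1N\sum_i\operatorname{tr}Z_i^4,\qquad a'=\operatorname{tr}\Big(\frac1N\sum_iZ_i^2\Big)^2\le a .
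$$

For either average,

$$
\mathbb E\operatorname{tr}(Z_i-Z_j)^4=2a-8\,\mathbb E\operatorname{tr}Z_i^3Z_j+4\,\mathbb E\operatorname{tr}Z_i^2Z_j^2+2\,\mathbb E\operatorname{tr}(Z_iZ_j)^2,
$$

and $|\operatorname{tr}(Z_iZ_j)^2|\le\operatorname{tr}Z_i^2Z_j^2$. The all-pairs average therefore lies in $[2a+2a',\,2a+6a']$. This interval is contained in $[L,2L]$, where $L=2a+2a'$.

On edges, $|\mathbb E\operatorname{tr}Z_i^2Z_j^2-a'|\le\lambda a$. To bound the cubic term, consider the map on matrix-valued functions given by the neighbor average minus the global average. Its norm is at most $\lambda$ on $L_2(S_2)$ and at most $2$ on $L_\infty(S_\infty)$, where $S_p$ is the Schatten class. By the noncommutative Riesz–Thorin theorem (Pisier and Xu, 2003), its norm on $L_4(S_4)$ is at most the geometric mean $\sqrt{2\lambda}$. Hölder's inequality gives $|\mathbb E\operatorname{tr}Z_i^3Z_j|\le\sqrt{2\lambda}\,a$.

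The total error is at most $(6\lambda+8\sqrt{2\lambda})a\le9\sqrt\lambda L$. So the edge average lies in $[(1-9\sqrt\lambda)L,\,(2+9\sqrt\lambda)L]$, and the claim follows in both orders. ∎

## B Analysis of the Procrustes Residual

### B.1 Auxiliary derivations

For $r\in[0,1]$, let $z=\sqrt{2-r}$ and $g(r)=4(z-1)(2-z)$. Direct computation gives

$$
0\le g(r)\le2(1-r),\qquad(1-r/2)\,g'(r)+g(r)/4=-r.
$$

For $k\ge2$ and $t\in[0,1]$, define

$$
c_k=\int_0^1r^{k-2}g(r)\,dr,\qquad\psi(t)=\sum_{k\ge2}c_kt^k=\int_0^1\frac{t^2g(r)}{1-rt}\,dr .
$$

Then $0\le c_k\le\frac2{k(k-1)}$, so $\psi$ is convex and $0\le\psi(t)\le2t^2$. Also $c_2=16\sqrt2-22$, so $\frac12+\frac34c_2=4b$. For $k\ge3$, integration by parts gives

$$
(k-2)c_{k-1}-\frac{2k-1}4c_k=-\int_0^1r^{k-2}\big[(1-r/2)g'+g/4\big]dr=\frac1k .
$$

Consequently, every nonnegative sequence with $\sum_k\mu_k/k<\infty$ satisfies

$$
\sum_{k\ge2}c_k\Big[\frac{2k-1}4\mu_k-(k-1)\mu_{k+1}\Big]=\mu_1+4b\mu_2-\sum_{k\ge1}\frac{\mu_k}k,\tag{3}
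$$

with all series absolutely convergent.

**Lemma B.1 (Scalar estimate).** For $x,y\ge0$, put

$$
s_{xy}=\frac{\tau^2(x-y)^2}{(\tau^2+x^2)(\tau^2+y^2)},\qquad t_{xy}=\frac12\Big(\frac{x^2}{\tau^2+x^2}+\frac{y^2}{\tau^2+y^2}\Big).
$$

With $\mu=\frac1\pi\int_0^\infty s_{xy}\,d\tau$,

$$
\frac1\pi\int_0^\infty s_{xy}\,\psi(t_{xy})\,d\tau\le(1-b)\mu-\gamma^2(\sqrt x-\sqrt y)^2 .
$$

*Proof.* The case $x=y$ is trivial. By symmetry and homogeneity, take $x=1>y$. Then $\mu=\frac{(1-y)^2}{2(1+y)}$. Write $p=\frac1{1+\tau^2}$ and $p'=\frac{y^2}{\tau^2+y^2}\le p$. Since $t_{xy}=(1-p'/p)\frac p2+(p'/p)\,p$, convexity gives

$$
\psi(t_{xy})\le\psi(p/2)+2pp'.\tag{4}
$$

For the first term, let $\mu_k=\frac1\pi\int_0^\infty(p/2)^kd\tau$. Then $\mu_1=\frac14$, $\mu_2=\frac1{16}$, $k\mu_{k+1}=\frac{2k-1}4\mu_k$, and

$$
\sum_k\frac{\mu_k}k=\frac1\pi\int_0^\infty\log\frac{\tau^2+1}{\tau^2+1/2}\,d\tau=1-\frac1{\sqrt2}.
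$$

Identity (3) yields $\sum_{k\ge2}c_k\mu_{k+1}=H/4$, where $H=5\sqrt2-7$. Since $s_{xy}\le(1-y)^2p$,

$$
\frac1\pi\int_0^\infty s_{xy}\,\psi(p/2)\,d\tau\le\frac{(1-y)^2H}2=(1+y)H\mu .
$$

For the second term, differentiate $\int_0^\infty\frac{\tau^2\,d\tau}{(\tau^2+x^2)(\tau^2+y^2)}=\frac\pi{2(x+y)}$ once in each of $x$ and $y$. This gives

$$
\frac2\pi\int_0^\infty s_{xy}\,pp'\,d\tau=\frac{y\mu}{(1+y)^2},
$$

which also holds trivially at $y=0$.

Put $e=\frac{4\sqrt y}{(1+\sqrt y)^2}=2-\frac{(1-\sqrt y)^2}\mu$. Then $e\ge\frac{4y}{(1+y)^2}\ge y$. By (4), the integral in the lemma is at most $\mu[H+(H+\frac14)e]$. The result follows because $H+\frac14<0.33<\gamma^2$ and $H+2\gamma^2=1-b$. ∎

### B.2 Proof of Proposition 4.5

Write $U=U_\tau(\rho)$, $U'=U_\tau(\sigma)$, $D=(U-U')/2$ and $S=D^*D$. Thus $m_k=\frac1\pi\int_0^\infty\operatorname{tr}S^k\,d\tau$. With $\operatorname{Re}$ denoting the Hermitian part, let

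$$
T=\tfrac12(I-\operatorname{Re}U)=\rho^2(\tau^2+\rho^2)^{-1},
$$

and define $T'$ from $\sigma$ in the same way.

For each $\tau$, choose an orthonormal eigenbasis $(\xi_l)$ of $U^*U'$, with eigenvalues $\omega_l$. Then $D\xi_l=\frac{1-\omega_l}2U\xi_l$ and $S\xi_l=s_l\xi_l$, where $s_l=|1-\omega_l|^2/4$. Put $t_l=\frac12\xi_l^*(T+T')\xi_l\in[0,1]$.

**(i) Integral representation.** We have $I-S=\frac14(U+U')^*(U+U')$ and

$$
\tfrac12(U+U')=(\tau-\mathrm i\rho)^{-1}(\tau^2+\rho\sigma)(\tau-\mathrm i\sigma)^{-1}.
$$

The eigenvalues of $\rho\sigma$ are the squared singular values of $\sqrt\rho\sqrt\sigma$. Hence $S\prec I$, and

$$
-\log\det(I-S)=\log\det\Big(I+\frac{\rho^2}{\tau^2}\Big)+\log\det\Big(I+\frac{\sigma^2}{\tau^2}\Big)-2\log\det\Big(I+\frac{\rho\sigma}{\tau^2}\Big).
$$

Expand the left side in powers of $S$, and integrate using $\int_0^\infty\log(1+x^2/\tau^2)\,d\tau=\pi x$. This gives

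$$
\delta=\sum_{k\ge1}\frac{m_k}k.\tag{5}
$$

**(ii) Moment identity.** From $\tau\partial_\tau U=(I-U^2)/2$ we obtain $\tau\partial_\tau D=-(UD+DU')/2$. Therefore

$$
\tau\partial_\tau S=-D^*(\operatorname{Re}U)D-\operatorname{Re}(SU').
$$

Evaluating at $\xi_l$ gives $\xi_l^*(\tau\partial_\tau S)\xi_l=-2s_l(1-2t_l)$, so

$$
\tau\partial_\tau\operatorname{tr}S^k=-2k\sum_ls_l^k(1-2t_l).
$$

Integrate by parts. The boundary terms vanish because $S\preceq I$ and $S=O(\tau^{-2})$ at infinity. We obtain

$$
\frac k\pi\int_0^\infty\sum_ls_l^kt_l\,d\tau=\frac{2k-1}4m_k.\tag{6}
$$

The integrand equals $\frac12\operatorname{tr}S^k(T+T')$, so it does not depend on the chosen basis.

**(iii) First inequality.** We claim that $s_l\le2t_l$. Let $\zeta=\xi_l^*U\xi_l$ and $\zeta'=\xi_l^*U'\xi_l=\omega_l\zeta$. These numbers have a common modulus $r\le1$, and their imaginary parts are nonnegative because $\rho,\sigma\succeq0$.

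If $r=0$, then $2t_l=1\ge s_l$. Otherwise write $\zeta=re^{2\mathrm i\alpha}$ and $\zeta'=re^{2\mathrm i\alpha'}$ with $\alpha,\alpha'\in[0,\pi/2]$. Then

$$
1-2t_l=r\cos(\alpha+\alpha')\cos(\alpha-\alpha')\le\cos^2(\alpha-\alpha')=1-s_l,
$$

which proves the claim.

By (6), $m_{k+1}\le(1-\frac1{2k})m_k$, that is, $m_k/k\le2(m_k-m_{k+1})$. Summing over $k\ge2$ in (5) gives $\delta\le m_1+2m_2$. Also $\delta\le h$, because $\|\sqrt\rho\sqrt\sigma\|_*\ge\operatorname{tr}\sqrt\rho\sqrt\sigma$. Adding these bounds with weights $b$ and $\gamma^2$, whose sum is $\gamma$, proves the first inequality.

**(iv) Reduction to scalars.** Write the spectral decompositions $\rho=\sum_xxP_x$ and $\sigma=\sum_yyQ_y$, and let $\nu_{xy}=\operatorname{tr}P_xQ_y\ge0$. The matrix

$$
E=U^*D=\sum_l\frac{1-\omega_l}2\,\xi_l\xi_l^*
$$

satisfies $\|P_xEQ_y\|_F^2=\nu_{xy}s_{xy}$. Hence

$$
m_1=\sum_{x,y}\frac{\nu_{xy}}\pi\int_0^\infty s_{xy}\,d\tau,\qquad\text{and similarly}\qquad h=\sum_{x,y}\nu_{xy}(\sqrt x-\sqrt y)^2.\tag{7}
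$$

Consider $\mathcal T(Z)=\frac12(TZ+ZT')$ on matrices with the Frobenius inner product. It is self-adjoint and acts on the block $P_xZQ_y$ by the scalar $t_{xy}\in[0,1)$. The matrices $\xi_l\xi_l^*$ are orthonormal, and the compression of $\mathcal T$ to their span is diagonal with entries $t_l$.

For a positive definite operator, the inverse of a compression is at most the compression of the inverse. Since

$$
\frac{t^2}{1-rt}=\frac1{r^2}\Big[\frac1{1-rt}-1-rt\Big]
$$

and $g\ge0$, it follows that $\psi$ of the compression is at most the compression of $\psi(\mathcal T)$. Evaluating at $E$, which lies in the span, gives

$$
\sum_ls_l\psi(t_l)\le\langle E,\psi(\mathcal T)E\rangle=\sum_{x,y}\nu_{xy}\,s_{xy}\,\psi(t_{xy}).\tag{8}
$$

**(v) Second inequality.** Convexity gives $ks^{k-1}t-(k-1)s^k\le t^k$ for $s,t\ge0$. Multiply by $c_ks$, evaluate at $(s_l,t_l)$, sum over $k$ and $l$, and apply (8):

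$$
\sum_{k\ge2}c_k\sum_l\big[ks_l^kt_l-(k-1)s_l^{k+1}\big]\le\sum_{x,y}\nu_{xy}\,s_{xy}\,\psi(t_{xy}).
$$

Integrate against $d\tau/\pi$. Termwise integration is valid because $\sum_kkc_km_k\le4\delta$. By (6), (3) and (5), the left side becomes $m_1+4bm_2-\delta$. By Lemma B.1 and (7), the right side is at most $(1-b)m_1-\gamma^2h$. Rearranging gives $\gamma^2h+bm_1+4bm_2\le\delta$. ∎

## C Proof of Theorem 5.1

Put $M=\binom{n+q-2}{q-1}$ and $\varepsilon=1/(4q^2)$, and take $G,\ell,\eta$ from Lemma 4.4. Since $1\le\kappa^d_\pm\le1+\varepsilon$ and all residuals in (2) are at most $2$, every configuration of that form satisfies

$$
|R_w-R_u|\le2\varepsilon.\tag{9}
$$

**(i) A Reed–Muller code.** Homogeneous polynomials of degree $q-1$ define an $M$-dimensional space of functions on $\mathbb F_q^n$. Hence there are nonzero points $v_1,\dots,v_M$ at which their values can be prescribed freely. The sum $\sum_{t\in\mathbb F_q}t^k$ is $0$ for $0\le k<q-1$ and $1$ for $k=q-1$. Every such polynomial therefore satisfies

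$$
\sum_{t\in\mathbb F_q}f(x+tv)=f(v).
$$

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace, and let $D_f$ be diagonal with entries $(-1)^{\operatorname{Tr}f(x)}$. Let $\Pi_a$ be a permutation matrix whose cycles are the lines in direction $v_a$. Then $D_f\Pi_a$ is a direct sum of $d/q$ signed cycles, each with sign product $\chi=(-1)^{\operatorname{Tr}f(v_a)}$.

Each cycle contributes $\sum_{\omega^q=\chi}|1-\omega|$ to $\|D_f-\Pi_a\|_*$. This sum is $2\cot\frac\pi{2q}$ for $\chi=1$ and $2\csc\frac\pi{2q}$ for $\chi=-1$. By (2), the residual between $D_f$ and $-\Pi_a$ is larger for $\chi=1$ than for $\chi=-1$, by

$$
\Gamma=\frac2q\tan\frac\pi{4q}\ge2\pi\varepsilon.
$$

**(ii) Two configurations.** A random bipartition separates each pair with probability $1/2$. So we can split the agents into *writers* and *readers* such that the $w$-mass of separated clean edges plus the $u$-mass of separated clean non-edges is at least $1-\eta$.

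Choose a polynomial $f_0$ with $\operatorname{Tr}f_0(v_a)=1$ for all $a$. For each writer $i$, choose $f_i$ with $\operatorname{Tr}f_i(v_a)=1$ exactly when $a$ labels a neighbor of $i$ in $G$. For $\theta\in\{0,1\}$, give writer $i$ the matrix $D_{f_i+\theta f_0}$, and give reader $j$ the matrix $-\Pi_{\ell(j)}$.

**(iii) Comparison.** Change $\theta$ from $0$ to $1$. Residuals within each group are unchanged, and every other residual changes by $\pm\Gamma$. The change is $+\Gamma$ on separated clean edges and $-\Gamma$ on separated clean non-edges. Thus $R_w-R_u$ increases by at least $\Gamma(1-3\eta)$.

By (9), $\Gamma(1-3\eta)\le4\varepsilon$. Hence $\eta\ge(1-2/\pi)/3>14/120$, which gives $\Delta\ge\min\{N,M\}/14400$. ∎
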